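# How Often Does Row Equilibration Lower the Condition Number of a Weight Matrix?

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibrated neural networks divide each row of a weight matrix by its norm in order to lower the condition number. We determine how often this succeeds at initialization, and by how much. For a $p\times n$ matrix with i.i.d. centred entries of kurtosis $1+\tau^2$, the decrease in the logarithm of the condition number, multiplied by $\sqrt{pn}$, converges to $\mathcal N(\tau^2,\tau^2)$. Equilibration therefore succeeds with limiting probability $\Phi(\tau)$, whether the matrix is square, wide or tall. This is $92.1\%$ for Gaussian weights and $81.4\%$ for uniform weights. The result follows from a joint central limit theorem that compares the extreme eigenvalues of a sample covariance matrix with those of the correlation matrix of the same data, below the Tracy–Widom scale.

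## 1 Introduction

Saratchandran, Chng and Lucey (2024) introduced equilibrated physics-informed neural networks (PINNs). In this architecture each inner weight matrix $W$ is replaced by $PW$, where the diagonal matrix $P$ gives every row unit length. They show that this lowers certain upper and lower bounds on the condition number $\kappa$, and infer heuristically that $\kappa(PW)<\kappa(W)$ should generally hold.

At initialization the weights are random, so the heuristic raises a precise question: **what is the probability that $\kappa(PW)<\kappa(W)$?**

Existing random matrix theory does not answer this. The row norms agree to relative accuracy about $n^{-1/2}$, which bounds the change in $\log\kappa$ but does not give its sign. Limit laws for each matrix separately do not give the sign either. The quantity $\log\kappa(W)$ fluctuates on the scale $n^{-2/3}$ for rectangular matrices and on the scale $1$ for square ones, while the effect of equilibration turns out to have order $n^{-1}$.

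Our main contributions are:

1. We find the joint limit law of the changes that equilibration makes to the largest and smallest singular values. It holds for every centred entry distribution with finite moments, and it covers square matrices.
2. We deduce that equilibration lowers the condition number with a limiting probability strictly between $1/2$ and $1$, which depends only on the kurtosis.

## 2 Related Work

**Equilibration:** Van der Sluis (1969) proved that row equilibration is within a factor $\sqrt p$ of the best diagonal scaling of a matrix with $p$ independent rows. Dauphin et al. (2015) tested equilibration numerically on random Hessians, and noted that they knew of no proof that it improves the condition number. Saratchandran, Wang and Lucey (2024) apply it to the weights of general networks.

**Sample correlation matrices:** The matrix $(PW)(PW)^T$ is an uncentred sample correlation matrix. Jiang (2004), El Karoui (2009) and Heiny (2022) compare it with the sample covariance matrix in operator norm, where the error is at least of order $n^{-1/2}$. Bao, Pan and Zhou (2012) and Pillai and Yin (2012) show that the two matrices have the same Tracy–Widom limits. Lin et al. (2026) study the smallest eigenvalue under heavy tails. For Wigner matrices, Bordenave et al. (2020) bound the related effect of deleting the diagonal. To our knowledge, neither the exact order nor the limit law of the difference between the extreme covariance and correlation eigenvalues was known.

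**Techniques:** We derive a differential equation for a characteristic function by expanding in the matrix entries, as in Lytova and Pastur (2009). Bounding eigenvector overlaps through two resolvents follows Cipolloni, Erdős and Schröder (2021). Our parity argument is related to the unmatched-index estimates of Schnelli and Xu (2022), and our use of rotations to Bourgade and Yau (2017). Edge shifts governed by the fourth moment also occur for sparse matrices (Lee and Schnelli, 2018).

## 3 Row Equilibration: Insights through Random Matrices

### 3.1 Basics on equilibration

Let $W$ be a $p\times n$ matrix with rows $W_a$, and put $P=\operatorname{diag}(1/|W_a|)$. Write $\sigma_+$ and $\sigma_-$ for the largest and smallest of the $\min(p,n)$ singular values, and $\kappa=\sigma_+/\sigma_-$. We assume:

- **A1.** The entries are i.i.d. copies of $\beta\xi$, where $\beta>0$ may depend on $n$. The fixed real variable $\xi$ has mean $0$, variance $1$ and finite moments of all orders, and $\tau:=(\mathbb E\xi^4-1)^{1/2}>0$.
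- **A2.** As $n\to\infty$, either $p=n$, or $\gamma:=p/n$ converges to a limit in $(0,\infty)\setminus\{1\}$.

If $\tau=0$, all rows have the same length and $\kappa$ does not change. Zero rows and rank deficiency have vanishing probability, and the ratios below may be defined arbitrarily on those events.

### 3.2 Motivation

Theorem 4.1 of Saratchandran, Chng and Lucey (2024) quotes van der Sluis' theorem without the factor $\sqrt p$. In that form it would imply that equilibration never hurts. However, consider

$$A=\begin{pmatrix}1&1&1\\1&1&0\\1&0&1\end{pmatrix}.$$

Its eigenvalues are $1$ and $1\pm\sqrt2$, so $\kappa(A)\approx5.83$. The eigenvalues of $(PA)(PA)^T$ are $1/2$ and $(15\pm\sqrt{201})/12$, so $\kappa(PA)\approx5.96$.

For Gaussian weights, an averaged statement does hold at every size.

**Proposition 3.1.** *If $p\le n$ and $\xi$ is Gaussian, then $\mathbb E[\log\kappa(W)\mid PW]\ge\log\kappa(PW)$.*

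*Proof.* Write $W=e^hQ$ with $Q=PW$. The diagonal entries of $h$ are i.i.d. and independent of $Q$. We have

$$\log\kappa(e^hQ)=\max_{|v|=1}\log|e^hQv|+\max_{|v|=1}\log|e^{-h}(QQ^T)^{-1/2}v|.$$

This is convex in $h$ because log-sum-exp is convex (cf. Braatz and Morari, 1994). Since $\mathbb Eh$ is a multiple of the identity, Jensen's inequality gives the claim. ∎

It remains to compare the average gain with its fluctuations.

### 3.3 Main result

Let $\Phi$ be the standard normal distribution function.

**Theorem 3.2.** *Under A1 and A2,*

$$\sqrt{pn}\,\log\frac{\kappa(W)}{\kappa(PW)}\ \Rightarrow\ \mathcal N(\tau^2,\tau^2),\qquad\text{and hence}\qquad \mathbb P\big(\kappa(PW)<\kappa(W)\big)\to\Phi(\tau).$$

This follows by subtracting the two coordinates in the next theorem, which is proved in the appendix.

**Theorem 3.3.** *Let $X=W/(\beta\sqrt n)$ and $F_\pm=\log\big(\sigma_\pm(X)/\sigma_\pm(PW)\big)$. Under A1 and A2,*

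$$\sqrt{pn}\begin{pmatrix}F_+\\F_-\end{pmatrix}\ \Rightarrow\ \mathcal N\left(\frac{\tau^2}{2}\begin{pmatrix}1\\-1\end{pmatrix},\ \frac{\tau^2}{4}\begin{pmatrix}3&1\\1&3\end{pmatrix}\right).$$

In statistical terms, let $S=XX^T$, let $\hat S$ be its correlation matrix, and let $\lambda_\pm$ denote the extreme nonzero eigenvalues. Then

$$\sqrt{pn}\,\big(\lambda_\pm(S)/\lambda_\pm(\hat S)-1\big)\ \Rightarrow\ \mathcal N(\pm\tau^2,\,3\tau^2).$$

The proof rests on an integration by parts in the *length* of a row. It holds approximately even for non-Gaussian rows, whose length and direction are dependent. It suits the problem because $PW$ does not depend on the row lengths.

## 4 Equilibrated Networks at Initialization

Table 1 evaluates Theorem 3.2 for three weight distributions. The last column is $\tau^2/128$, the limiting formula for the median gain at the width used in the equilibrated PINN experiments.

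| Weights | $\tau^2$ | Limiting probability of improvement | Median gain, $128\times128$ |
|---|---|---|---|
| Uniform | $4/5$ | $0.814$ | $0.6\%$ |
| Gaussian | $2$ | $0.921$ | $1.6\%$ |
| Laplace | $5$ | $0.987$ | $3.9\%$ |

*Table 1: Values of the asymptotic formulas. They are not simulations.*

The argument for the architecture bounds the conditioning of the network through the product of the layer condition numbers. Applying Theorem 3.2 to each layer and using independence gives the following.

**Corollary 4.1.** *Fix $L$, and let $W_1,\dots,W_L$ be independent copies of $W$. Then*

$$\mathbb P\Big(\prod_k\kappa(P_kW_k)<\prod_k\kappa(W_k)\Big)\to\Phi(\tau\sqrt L).$$

*The probability that every layer improves tends to $\Phi(\tau)^L$.*

## 5 Conclusion and Limitations

Equilibrating a wide random layer changes its condition number by a relative amount of order $1/\sqrt{pn}$. The change is an improvement with limiting probability $\Phi(\tau)$. Large gains in training must therefore have a source other than a large reduction of the weight condition numbers at initialization.

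Our results do not address trained weights or the Hessian of the loss. We give no rate of convergence, and we do not treat $p/n\to1$ with $p\ne n$.

## References

- Ajanki, Erdős, Krüger (2014). Local semicircle law with imprimitive variance matrix. arXiv:1311.2016.
- Bao, Pan, Zhou (2012). Tracy–Widom law for the extreme eigenvalues of sample correlation matrices. arXiv:1110.5208.
- Bordenave, Lugosi, Zhivotovskiy (2020). Noise sensitivity of the top eigenvector of a Wigner matrix. arXiv:1903.04869.
- Bourgade, Yau (2017). The eigenvector moment flow and local quantum unique ergodicity. *Comm. Math. Phys.*
- Braatz, Morari (1994). Minimizing the Euclidean condition number. *SIAM J. Control Optim.*
- Cipolloni, Erdős, Schröder (2021). Eigenstate thermalization hypothesis for Wigner matrices. *Comm. Math. Phys.*
- Dauphin, de Vries, Bengio (2015). Equilibrated adaptive learning rates for non-convex optimization. arXiv:1502.04390.
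- El Karoui (2009). Concentration of measure and spectra of random matrices. arXiv:0912.1950.
- Feldheim, Sodin (2010). A universality result for the smallest eigenvalues of certain sample covariance matrices. *Geom. Funct. Anal.*
- Heiny (2022). Large sample correlation matrices: a comparison theorem and its applications. arXiv:2201.00916.
- Jiang (2004). The limiting distributions of eigenvalues of sample correlation matrices. *Sankhyā.*
- Knowles, Yin (2017). Anisotropic local laws for random matrices. arXiv:1410.3516.
- Lee, Schnelli (2018). Local law and Tracy–Widom limit for sparse random matrices. *Probab. Theory Relat. Fields.*
- Lin, Pan, Zhao, Zhou (2026). Phase transition for the smallest eigenvalue of high-dimensional sample correlation matrices. arXiv:2609.15731.
- Lytova, Pastur (2009). Central limit theorem for linear eigenvalue statistics of random matrices with independent entries. *Ann. Probab.*
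- Pillai, Yin (2012). Edge universality of correlation matrices. arXiv:1112.2381.
- Ramírez, Rider (2009). Diffusion at the random matrix hard edge. *Comm. Math. Phys.*
- Saratchandran, Chng, Lucey (2024). Architectural strategies for the optimization of physics-informed neural networks. arXiv:2402.02711.
- Saratchandran, Wang, Lucey (2024). Weight conditioning for smooth optimization of neural networks. arXiv:2409.03424.
- Schnelli, Xu (2022). Convergence rate to the Tracy–Widom laws for the largest eigenvalue of Wigner matrices. *Comm. Math. Phys.*
- Soshnikov (2002). A note on universality of the distribution of the largest eigenvalues in certain sample covariance matrices. *J. Stat. Phys.*
- Tao, Vu (2010). Random matrices: the distribution of the smallest singular values. arXiv:0903.0614.
- van der Sluis (1969). Condition numbers and equilibration of matrices. *Numer. Math.*

## A Appendix

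### A.1 Notation

**Linearization:** The letters $a,b$ index rows, $j$ indexes columns, and $x,y$ index either. Put

$$H=\begin{pmatrix}0&X\\X^T&0\end{pmatrix},\qquad G(z)=(H-z)^{-1},\qquad \Delta_a=|X_a|^2-1.$$

Let $(\lambda_k,\psi_k)$ be orthonormal eigenpairs of $H$. Let $\Delta$ be the diagonal matrix with entries $\Delta_a$ on row indices and $0$ on column indices. We write $\|\cdot\|_{\max}$ for the largest modulus of an entry, and set

$$\partial_{aj}=\frac{\partial}{\partial X_{aj}},\qquad \rho_a=\sum_jX_{aj}\partial_{aj},\qquad L_{ab}=\sum_j(X_{bj}\partial_{aj}-X_{aj}\partial_{bj}).$$

Thus $\rho_a$ dilates row $a$, and $L_{ab}$ rotates rows $a$ and $b$.

**Edges:** We usually fix a sign $\pm$ and suppress it. The corresponding edge $e_\pm=|1\pm\sqrt\gamma|$ is *hard* if it is $0$, and *soft* otherwise. Write $\sigma=\sigma_\pm(X)$, and let $u$ be its unit left singular vector. Let $g$ be the distance from $\sigma$ to the other eigenvalues of $H$, counted with multiplicity. In particular $g\le2\sigma$. Put

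$$\mathcal I=\{E\in\mathbb R: e_-/2\le|E|\le e_++1\}.$$

**Interpolation:** For $t\in[0,1]$ let $D_t=I+t\Delta$. The matrix $H_t=D_t^{-1/2}HD_t^{-1/2}$ linearizes a row scaling of $X$, which is $X$ at $t=0$ and $PW$ at $t=1$. Let $\sigma_t$ be its extreme singular value at the chosen edge. When $\sigma_t$ is a simple eigenvalue of $H_t$, define

$$H\phi_t=\sigma_tD_t\phi_t,\qquad \phi_t^TD_t\phi_t=1,\qquad f_{a,t}=\phi_t(a)^2.$$

We may take $\phi_0(a)=u(a)/\sqrt2$. First-order perturbation theory gives

$$d\sigma_t=\phi_t^T(dH-\sigma_t\,dD_t)\phi_t.\tag{1}$$

If $\sigma_t$ is simple and positive for all $t$, then (1) and $\rho_a\sigma_1=0$ yield the exact identities

$$F=\int_0^1\sum_a\Delta_af_{a,t}\,dt,\qquad \rho_aF=u(a)^2.\tag{2}$$

**Probability:** Let $\mathcal P$ be the family of laws of $(s_{aj}X_{aj})$, where the $s_{aj}$ are deterministic signs. An event is *overwhelming* if, for every $D$ and all large $n$, it has probability at least $1-n^{-D}$ under every law in $\mathcal P$. We write $A\prec B$ if $|A|\le n^cB$ is overwhelming for every $c>0$.

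Fix a small absolute constant $\varepsilon>0$, and then $\varepsilon_0>0$ much smaller than $\varepsilon$. Put

$$K=n^{\varepsilon_0},\qquad \omega=n^{-\varepsilon/4}.$$

We write $A\lesssim B$, or $A=\tilde O(B)$, if $|A|\le K^CB$ for large $n$, with $C$ independent of $n$ and $\varepsilon_0$. In $n^{C\varepsilon}$ the constant $C$ is absolute.

A compact set $\Omega$ of matrices is *admissible* if it is overwhelming, it is invariant under sign changes of rows and columns, and its members have entries bounded by $Kn^{-1/2}$. Write $\mathbb E_\Omega f=\mathbb E[1_\Omega f]$. A *neighbour* of $X$ is obtained by giving at most three entries new values in $[-Kn^{-1/2},Kn^{-1/2}]$.

### A.2 A brief review of known results

We use three known results. The first two hold for independent entries with mean $0$, variance $1/n$ and uniformly bounded normalized moments, and so hold uniformly over $\mathcal P$.

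**Local law** (Knowles and Yin, 2017, §3; for $p=n$, Ajanki et al., 2014, Theorem 1.1). Fix $c>0$. Simultaneously for $z=E+i\eta$ with $E\in\mathcal I$ and $n^{-1+c}\le\eta\le1$,

$$\|G(z)\|_{\max}\prec1,\qquad G_{aa}(z)-z\,m(z^2)\prec(n\eta)^{-1/2}.\tag{3}$$

Here $m$ is the Marchenko–Pastur Stieltjes transform, given by

$$1+w\,m(w)=\frac{1+\gamma-w+\sqrt{(1+\gamma-w)^2-4\gamma}}{2\gamma}.\tag{4}$$

At $w=e_\pm^2$ the right side equals $\mp\gamma^{-1/2}$.

**Rigidity** (Knowles and Yin, 2017, §3). At a soft edge, simultaneously for $s>0$,

$$\sigma-e\prec n^{-2/3},\qquad \#\{k:|\lambda_k-\sigma|\le s\}\prec1+ns^{3/2}.\tag{5}$$

**Gaps.** For every $c>0$, with probability tending to one,

$$g\ge n^{-2/3-c}\ \text{ at a soft edge},\qquad g\ge n^{-1-c}\ \text{ at the hard edge}.\tag{6}$$

Indeed, the two extreme singular values converge jointly after rescaling. The limit points are almost surely distinct, and at the hard edge they are positive. For soft edges see Knowles and Yin (2017), with Soshnikov (2002) and Feldheim and Sodin (2010) for the Gaussian case. For the hard edge see Tao and Vu (2010, §6), with Ramírez and Rider (2009) for the Gaussian case.

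We note two consequences of (3). First, $|\partial_\eta G_{xy}|\le\|G\|_{\max}/\eta$, so $\eta\|G\|_{\max}$ is nondecreasing. Hence

$$\sup_{E\in\mathcal I}\|G(E+i/n)\|_{\max}\prec1.\tag{7}$$

Second, $\sigma\prec1/n$ at the hard edge. To see this, take $\eta=n^{-1+c}$ and $\eta'=n^c\eta$. If $\sigma\ge\eta'$, then $\operatorname{Im}G_{aa}(i\eta)\le2n^{-c}\operatorname{Im}G_{aa}(i\eta')$. But by (3), both imaginary parts are close to $1$.

### A.3 Proof of the main theorem

Theorem 3.3 follows from three lemmas, which are proved in the later sections.

**Lemma A.1.** *Let $\Omega$ be admissible. Suppose that for each $X\in\Omega$ the function $f$ is smooth near all neighbours of $X$, and that its partial derivatives of orders $0$ to $7$ at those neighbours are bounded by $B(X)\in[n^{-C},n^C]$. Put $\bar B=\max_{\mathcal P}\mathbb E_\Omega B$. Then, under every law in $\mathcal P$,*

$$\mathbb E_\Omega L_{ab}f\lesssim n^{-1/2}\bar B.\tag{8}$$

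*If $f$ is invariant under sign changes of rows and columns, then also*

$$\mathbb E_\Omega\Delta_af\lesssim n^{-1}\bar B,\qquad \mathbb E_\Omega\Delta_af=\frac{\tau^2}{2n}\,\mathbb E_\Omega\rho_af+\tilde O(n^{-3/2}\bar B).\tag{9}$$

**Lemma A.2.** *There are an admissible $\Omega$ and, for each edge, a function $\chi\in[0,1]$ of the singular values with $\mathbb P(\chi=1)\to1$, such that the following holds. For each $X\in\Omega$, either $\chi$ vanishes near every neighbour of $X$, or both (a) and (b) hold uniformly in $t$.*

*(a) Near every neighbour of $X$, the eigenvalue $\sigma_t$ is simple and positive, and the functions $\chi$, $n\phi_t(x)\phi_t(y)$ and $n\partial_{aj}F$ are smooth. Their derivatives of orders $0$ to $7$ at the neighbours are $\lesssim n^{C\varepsilon}$.*

*(b) At $X$,*

$$u(a)^2\lesssim\frac1n,\qquad \sum_a\Big|f_{a,t}-\frac{u(a)^2}2\Big|\lesssim\omega,\qquad \rho_a\chi\lesssim\omega,$$

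$$\int_0^1\sum_a\rho_af_{a,t}\,dt=\pm\gamma^{-1/2}+\tilde O(\omega).$$

**Lemma A.3.** *Let $\chi_*=\chi_+\chi_-$. For $\alpha,\alpha'\in\{+,-\}$ let $T_{\alpha\alpha'}=p\sum_au_\alpha(a)^2u_{\alpha'}(a)^2$. Then*

$$\mathbb E_\Omega\,\chi_*\,(T_{\alpha\alpha'}-1-2\cdot1_{\alpha=\alpha'})^2\to0.$$

**Proof of Theorem 3.3.** Fix real $s_+,s_-$ and put

$$Y=\sqrt{pn}\,(s_+F_++s_-F_-),\qquad h(r)=\mathbb E_\Omega\,\chi_*e^{irY}.$$

Products with $\chi_*$ are taken to be zero where $\chi_*=0$. By (2),

$$h'(r)=i\sqrt{pn}\sum_\alpha s_\alpha\int_0^1\sum_a\mathbb E_\Omega\big[\Delta_a\,f^\alpha_{a,t}\,\chi_*e^{irY}\big]\,dt.$$

The function $f^\alpha_{a,t}\chi_*e^{irY}$ is sign invariant. For bounded $r$, Lemma A.2(a) lets us apply (9) to it with $B=n^{-1+C\varepsilon}$. This gives

$$h'(r)=\frac{i\tau^2\sqrt\gamma}{2}\sum_\alpha s_\alpha\int_0^1\sum_a\mathbb E_\Omega\,\rho_a\big(f^\alpha_{a,t}\,\chi_*e^{irY}\big)\,dt+\tilde O(n^{-1/2+C\varepsilon}).$$

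We expand by the product rule and use Lemma A.2(b).

- Differentiating $f^\alpha_{a,t}$ contributes $\frac{i\tau^2}{2}(s_+-s_-)h(r)+\tilde O(\omega)$.
- Differentiating $\chi_*$ contributes $\tilde O(\omega)$.
- By (2), $\rho_aY=\sqrt{pn}\sum_{\alpha'}s_{\alpha'}u_{\alpha'}(a)^2$. So differentiating the exponential contributes
$$-\frac{r\tau^2}{4}\sum_{\alpha,\alpha'}s_\alpha s_{\alpha'}\,\mathbb E_\Omega\big[T_{\alpha\alpha'}\chi_*e^{irY}\big]+\tilde O(\omega).$$

By Lemma A.3, $h'(r)=(i\mu-rV)h(r)+o(1)$ locally uniformly in $r$, where

$$\mu=\frac{\tau^2}{2}(s_+-s_-),\qquad V=\frac{\tau^2}{4}\big(3s_+^2+2s_+s_-+3s_-^2\big).$$

Since $h(0)\to1$, we get $h(r)\to e^{i\mu r-Vr^2/2}$. Also $1_\Omega\chi_*=1$ with probability tending to one, so $\mathbb Ee^{irY}$ has the same limit. The Cramér–Wold theorem finishes the proof. ∎

### A.4 Proof of Lemma A.1

We first check that the indicator of $\Omega$ does not disturb independence. Select at most three entries, and let $\pi$ be a monomial in them. Let $f_*$ be a derivative of $f$ of order at most $7$, evaluated with those entries set to zero. Let $\mathcal E\supset\Omega$ be the event that the remaining entries can be completed to a member of $\Omega$. Then $1_{\mathcal E}f_*$ is bounded by $n^C$ and is independent of $\pi$. By Cauchy–Schwarz, for every $D$,

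$$\mathbb E_\Omega[\pi f_*]=\mathbb E\pi\cdot\mathbb E[1_{\mathcal E}f_*]+O(n^{-D})=\mathbb E\pi\cdot\mathbb E_\Omega f_*+O(n^{-D}).\tag{10}$$

We may therefore Taylor expand on $\Omega$ and take expectations term by term.

Expanding in $X_{bj}$ gives

$$\mathbb E_\Omega X_{bj}\partial_{aj}f=n^{-1}\mathbb E_\Omega\partial_{bj}\partial_{aj}f+\tilde O(n^{-3/2}\bar B).$$

The main term is symmetric in $a$ and $b$, so summing over $j$ proves (8).

For (9), let $f^{(k)}$ be $\partial_{aj}^kf$ evaluated at $X_{aj}=0$. Expanding in $X_{aj}$ gives

$$\mathbb E_\Omega(X_{aj}^2-\tfrac1n)f=\mathbb EX_{aj}^3\cdot\mathbb E_\Omega f^{(1)}+\frac{\tau^2}{2n^2}\mathbb E_\Omega f^{(2)}+\tilde O(n^{-5/2}\bar B),$$

$$\mathbb E_\Omega X_{aj}\partial_{aj}f=\frac1n\mathbb E_\Omega f^{(2)}+\tilde O(n^{-3/2}\bar B).$$

Since $\mathbb EX_{aj}^3=O(n^{-3/2})$, both parts of (9) follow by summing over $j$, provided that

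$$\mathbb E_\Omega f^{(1)}\lesssim\bar B/n.\tag{11}$$

The function $f^{(1)}$ is odd under a sign change of row $a$, and also under a sign change of column $j$. Let $M(k,l)$ be $\mathbb E_\Omega f^{(1)}$ under the law obtained by reversing the signs of the first $k$ entries of row $a$ and the first $l$ entries of column $j$, omitting the entry $(a,j)$. By oddness and (10),

$$4M(0,0)=M(0,0)-M(n-1,0)-M(0,p-1)+M(n-1,p-1)+O(n^{-D}).$$

The right side telescopes into fewer than $pn$ mixed second differences. Each compares four laws that differ only in the signs of two entries $\zeta,\zeta'$.

Expand $f^{(1)}$ in $\zeta,\zeta'$ to total degree five. By (10), up to $O(n^{-D})$, the contribution of $\zeta^k\zeta'^{\,l}$ carries the factor

$$\big(\mathbb E\zeta^k-\mathbb E(-\zeta)^k\big)\big(\mathbb E\zeta'^{\,l}-\mathbb E(-\zeta')^l\big).$$

This vanishes unless $k,l\ge3$, which is impossible in total degree five. Only the remainder $\tilde O(n^{-3}\bar B)$ survives. Summing these remainders proves (11). ∎

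### A.5 Preliminary lemmas

The norm of $\Delta$ is about $n^{-1/2}$. Its entries in the eigenbasis of $H$ are much smaller, even though $\Delta$ depends on $H$.

**Lemma A.4.** *Simultaneously for all unit eigenvectors with $\lambda_k,\lambda_l\in\mathcal I$, we have $\psi_k^T\Delta\psi_l\prec1/n$.*

*Proof.* Let $\Lambda$ be the supremum of $\|G(z)\Delta G(w)\|_{\max}$ over $z,w\in\mathcal I+i/n$. Taking $z=\lambda_k+i/n$ and $w=\lambda_l+i/n$ gives

$$n^2|\psi_k^T\Delta\psi_l|\le\|G(z)\Delta G(w)\|\le(p+n)\Lambda.$$

So it suffices to prove $\Lambda\prec1$. Moment bounds for independent sums give $\|\Delta\|\prec n^{-1/2}$, and (7) then gives $\Lambda\prec n^{1/2}$. We show that for deterministic $1\le\Psi\le n^{1/2}$,

$$\Lambda\prec\Psi\quad\Longrightarrow\quad\Lambda\prec\Psi^{7/8}.$$

Iterating this proves the lemma.

In this proof let $\Omega$ be the admissible set on which the entries are bounded by $Kn^{-1/2}$, the supremum in (7) is at most $K$, and $\Lambda\le K\Psi$. Passing to a neighbour changes $O(1)$ entries of $H$ and $\Delta$, each by $\lesssim n^{-1/2}$. By the resolvent identity, $\|G\|_{\max}\lesssim1$ and $\Lambda\lesssim\Psi$ at all neighbours.

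Fix $z,w,x,y$ and write

$$q=(G(z)\Delta G(w))_{xy}=\sum_a\Delta_aq_a,\qquad q_a=G_{xa}(z)G_{ay}(w).$$

By $\partial G=-G(\partial H)G$, derivatives of $q_a$ of bounded order are $\lesssim1$. Each term in a derivative of $q$ contains at most one entry of $G\Delta G$, so those derivatives are $\lesssim\Psi$. In particular, $q$ changes by $\lesssim\Psi n^{-1/2}\le1$ on passing to a neighbour.

For an integer $r\ge4$, the function $q_aq^{r-1}\bar q^{\,r}$ is sign invariant. It satisfies the hypothesis of Lemma A.1 with $B\lesssim\Psi^7(1+|q|)^{2r-8}$, where constants may depend on $r$. Summing the first bound in (9) over $a$ gives

$$\mathbb E_\Omega|q|^{2r}\lesssim\Psi^7\max_{\mathcal P}\mathbb E_\Omega(1+|q|)^{2r-8}.$$

By Hölder's inequality, $M=\max_{\mathcal P}\mathbb E_\Omega(1+|q|)^{2r}$ satisfies $M\lesssim\Psi^7M^{1-4/r}$. Hence $M^{1/(2r)}\lesssim\Psi^{7/8}$.

Take $r$ large and then $\varepsilon_0$ small. Markov's inequality gives $q\prec\Psi^{7/8}$. Finally, $q$ is $n^3\|\Delta\|$-Lipschitz in $z$ and in $w$, so a union bound over a net and over $x,y$ gives the bound for $\Lambda$. ∎

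**The set $\Omega$.** By §A.2 and Lemma A.4, we can fix an admissible $\Omega$ on which:

1. $\|\Delta\|\le Kn^{-1/2}$, and $\|G(E+i/n)\|_{\max}\le K$ for $E\in\mathcal I$.
2. $|\psi_k^T\Delta\psi_l|\le K/n$ whenever $\lambda_k,\lambda_l\in\mathcal I$.
3. At a soft edge, the bounds (5) hold with the factor $K$. Also $1+z_0G_{aa}(z_0)=\mp\gamma^{-1/2}+\tilde O(n^{-1/4})$ at $z_0=e+in^{-1/2}$.
4. At the hard edge, $\sigma\le K/n$.

On $\Omega$, the only eigenvalues outside $\mathcal I$ are the $|p-n|$ trivial zeros. Taking imaginary parts in item 1 gives

$$\|\psi_k\|_\infty^2\le K/n\quad(\lambda_k\in\mathcal I),\qquad \#\{k:|\lambda_k-E|\le1/n\}\lesssim1\quad(E\in\mathcal I).\tag{12}$$

Set $\delta=n^{-1+\varepsilon}$ at a soft edge and $\delta=n^{-1-\varepsilon}$ at the hard edge. Let $\mathcal A$ be the annulus $\delta/16\le|z-\sigma|\le\delta/8$. We write $\oint$ for the counterclockwise integral over its outer circle. Put

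$$R_t(z)=(H-zD_t)^{-1},\qquad b_\pm=-1\mp\gamma^{-1/2}.$$

**Lemma A.5.** *Let $X\in\Omega$ with $g\ge\delta/2$. For $z\in\mathcal A$ and $t\in[0,1]$, the matrix $R_t(z)$ exists and*

$$\|R_t\|_{\max}\lesssim n^\varepsilon,\qquad \|R_t-G\|\lesssim\omega/\delta,\qquad z(R_t)_{aa}=b_\pm+\tilde O(\omega).$$

*At the hard edge, moreover, $\|R_t-G\|_{\max}\lesssim n^{-1+2\varepsilon}$.*

*Proof.* Define

$$|G|=\sum_k\frac{\psi_k\psi_k^T}{|\lambda_k-z|},\qquad \Theta=z\,|G|^{1/2}\Delta|G|^{1/2},\qquad O=|G|^{1/2}(H-z)|G|^{1/2}.$$

The matrix $O$ is unitary. If $\|\Theta\|\le1/2$, then $R_t=|G|^{1/2}(O-t\Theta)^{-1}|G|^{1/2}$ exists, and

$$|(R_t-G)_{xy}|\le2\|\Theta\|\sqrt{|G|_{xx}|G|_{yy}},\qquad \|R_t-G\|\le32\|\Theta\|/\delta.\tag{13}$$

On $\mathcal A$ we have $|\lambda_k-z|\ge c(\delta+|\lambda_k-\sigma|)$ for all $k$. So (12) gives

$$\sum_k\frac1{|\lambda_k-z|}\lesssim n+\frac1\delta,\qquad |G|_{xx}\lesssim1+\frac1{n\delta}.\tag{14}$$

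The trivial zeros, if there are any, contribute $O(n)$ and $O(1)$ to these two bounds.

*Hard edge.* Here $|z|\lesssim1/n$. By item 2 and (14), the Frobenius norm of $\Theta$ is $\lesssim n^{-2}n^{1+\varepsilon}=n^{-1+\varepsilon}$. All the claims follow from (13) and (14), since $b_-=0$.

*Soft edge.* Call $k$ *near* if $|\lambda_k-\sigma|\le\ell:=n^{-\varepsilon/2}$. A dyadic sum using (5) gives

$$\sum_{k\text{ near}}\frac1{\delta+|\lambda_k-\sigma|}\lesssim\frac1\delta+n\sqrt\ell\lesssim n\omega.\tag{15}$$

By item 2, the near–near block of $\Theta$ has Frobenius norm $\lesssim\omega$. Each other block has operator norm $\lesssim\|\Delta\|(\delta\ell)^{-1/2}\lesssim\omega$. Thus $\|\Theta\|\lesssim\omega$. Now (13) and (14) give the first two claims, and also $\|R_t-G\|_{\max}\lesssim\omega$.

It remains to compare $G_{aa}(z)$ with $G_{aa}(z_0)$. We also have $|\lambda_k-z_0|\ge c(\delta+|\lambda_k-\sigma|)$. By (12) and (15), the near terms contribute $\lesssim\omega$ to each spectral sum. The remaining parts differ by $\lesssim|z-z_0|\ell^{-2}\lesssim n^{-1/2+\varepsilon}$. Item 3 gives the third claim. ∎

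### A.6 Proof of Lemma A.2

**The cutoff.** Let $\Gamma=\sum'(\lambda_k-\sigma)^{-2}$, where the sum omits one copy of $\sigma$. Put $\chi=\vartheta(\delta^2\Gamma)$, where $\vartheta$ is smooth, takes values in $[0,1]$, equals $1$ on $[0,1]$, and vanishes on $[2,\infty]$.

On $\Omega$, (12) gives $\Gamma\lesssim g^{-2}+n/g$. With (6) for $c=\varepsilon/2$, this shows that $\mathbb P(\chi=1)\to1$.

Along the segment from $X\in\Omega$ to a neighbour, the resolvent identity keeps $\|G(E+i/n)\|_{\max}\le2K$ for $E\in\mathcal I$. Weyl's inequality keeps the singular values in $\mathcal I$. The corresponding eigenvectors thus have entries $\lesssim n^{-1/2}$, and by first-order perturbation theory every eigenvalue moves by $\lesssim n^{-3/2}$. If $g<\delta/2$ at $X$, then $g<0.6\,\delta$ near every neighbour, so $\chi=0$ there.

From now on assume $g\ge\delta/2$. By Lemma A.5, no eigenvalue of $H_t$ enters $\mathcal A$ as $t$ varies. Hence $\sigma_t$ is the only eigenvalue inside the contour, $|\sigma_t-\sigma|<\delta/16$, and

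$$\phi_t\phi_t^T=-\frac1{2\pi i}\oint R_t\,dz.\tag{16}$$

Since $\sigma\ge\delta/4$, the origin is outside the contour, and $|z|\ge\delta/8$ on it.

**Part (a).** Keep $\mathcal A$ fixed while moving to a neighbour. The matrix $H-zD_t$ changes in $O(1)$ entries, each by $\lesssim n^{-1/2}$. So $R_t$ continues to exist on $\mathcal A$, with entries $\lesssim n^\varepsilon$. Thus $\sigma_t$ stays inside the inner circle and (16) remains valid.

Every partial derivative of $H-zD_t$ has $O(1)$ nonzero entries, all bounded. So the entries of $R_t$ have derivatives $\lesssim n^{C\varepsilon}$, up to any bounded order. By (16), those of $\phi_t(x)\phi_t(y)$ are $\lesssim n^{-1+C\varepsilon}$. By (1), the same holds for the derivatives of $\sigma_t$ of positive order. The bounds for $\chi$ now follow by differentiating

$$\delta^2\Gamma=\frac{\delta^2}{2\pi i}\oint\frac{\operatorname{tr}G(z)}{(z-\sigma)^2}\,dz.$$

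For $F$, put $U=G-R_1$. Formula (1) and the residue theorem give

$$\partial_{aj}F=-\frac1{\pi i}\oint U_{aj}\,\frac{dz}{z}+2X_{aj}f_{a,1}.$$

At a soft edge $\oint|dz/z|=O(\delta)$, and the required bounds follow.

At the hard edge $\oint|dz/z|=O(1)$, but $\|U\|_{\max}\lesssim n^{-1+2\varepsilon}$ at $X$. We have

$$\partial U=-U(\partial H)G-R_1(\partial H)U-zR_1(\partial\Delta)R_1.$$

Every term contains a factor $U$ or a factor $z\lesssim1/n$, and this remains true under further differentiation. By Grönwall's inequality, the bound on $U$ extends to the neighbours. All derivatives of $U$ of bounded order therefore have entries $\lesssim n^{-1+C\varepsilon}$. This proves (a).

**Part (b).** The first bound is contained in (12).

By (16) and Lemma A.5, the matrix $\phi_t\phi_t^T-\phi_0\phi_0^T$ has norm $\lesssim\omega$. It has rank at most two, so its trace norm is also $\lesssim\omega$. This gives the second bound.

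When row $a$ is dilated, the eigenvalues of $H$ have analytic branches. For suitable unit eigenvectors, $\rho_a\lambda_k=2\lambda_k\psi_k(a)^2\lesssim|\lambda_k|/n$. For every term of $\Gamma$,

$$\frac{|\rho_a(\lambda_k-\sigma)|}{|\lambda_k-\sigma|}\lesssim\frac1n\Big(1+\frac\sigma\delta\Big)\lesssim n^{-\varepsilon}.$$

Hence $\rho_a\Gamma\lesssim n^{-\varepsilon}\Gamma$. Since $\delta^2\Gamma\le2$ wherever $\vartheta'(\delta^2\Gamma)\ne0$, the third bound follows.

For the last claim, let $E_a$ be the projection onto coordinate $a$, and put $M_t=H-zD_t$. We have $\rho_aH=E_aH+HE_a$ and $\rho_aD_t=2t(1+\Delta_a)E_a$. Therefore

$$\rho_aM_t=E_aM_t+M_tE_a+2z(1-t)E_a,$$

and so

$$\rho_a(R_t)_{aa}=-2(R_t)_{aa}-2(1-t)\,z\,(R_t)_{aa}^2.$$

Inside the contour write $(R_t)_{aa}=f_{a,t}/(\sigma_t-z)+v_a(z)$, with $v_a$ analytic. Taking residues in (16) gives

$$\rho_af_{a,t}=-2f_{a,t}\Big(1+(1-t)\big(2\sigma_tv_a(\sigma_t)-f_{a,t}\big)\Big).$$

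By Lemma A.5,

$$\sigma_tv_a(\sigma_t)-f_{a,t}=\frac1{2\pi i}\oint\frac{z(R_t)_{aa}}{z-\sigma_t}\,dz=b_\pm+\tilde O(\omega).$$

The first two bounds of (b) give $f_{a,t}\lesssim\omega$ and $\sum_af_{a,t}=\frac12+\tilde O(\omega)$. Thus

$$\sum_a\rho_af_{a,t}=-1-2(1-t)b_\pm+\tilde O(\omega).$$

The main term integrates over $[0,1]$ to $-1-b_\pm=\pm\gamma^{-1/2}$. ∎

### A.7 Proof of Lemma A.3

Write $u=u_\alpha$, $v=u_{\alpha'}$, $T=T_{\alpha\alpha'}$ and $c=1+2\cdot1_{\alpha=\alpha'}$. For $a\ne b$ consider

$$f^{ab}=\chi_*\,(T-c)\,p^2\,u(a)u(b)v(a)^2.$$

By Lemma A.2(a) and (8), $\mathbb E_\Omega L_{ab}f^{ab}\lesssim n^{-1/2+C\varepsilon}$.

Rotating two rows preserves the singular values and rotates the left singular vectors. Hence $L_{ab}\chi_*=0$, $L_{ab}u(a)=u(b)$ and $L_{ab}u(b)=-u(a)$. The other coordinates of $u$ are fixed, and the same holds for $v$. By (12), $T\lesssim1$ and $L_{ab}T\lesssim1/n$ on $\Omega$. Consequently

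$$L_{ab}f^{ab}=\chi_*(T-c)\,p^2\Big[\big(u(b)^2-u(a)^2\big)v(a)^2+2u(a)v(a)u(b)v(b)\Big]+\tilde O(1/n).$$

Summed over all pairs $(a,b)$, the bracket equals $1-T+2\langle u,v\rangle^2=c-T$. The pairs with $a=b$ contribute $\lesssim1/n$ to this sum. Therefore

$$\mathbb E_\Omega\,\chi_*(T-c)^2=-\frac1{p^2}\sum_{a\ne b}\mathbb E_\Omega L_{ab}f^{ab}+\tilde O(1/n)\lesssim n^{-1/2+C\varepsilon}\to0.\qquad∎$$
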